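# Bounded Regret for Almost All Users in Item-Item Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system that may not repeat itself has to keep trying new items, so its regret eventually grows linearly. We ask how many of its users have to share this regret. In the model of Bresler, Shah and Voloch, with $N$ users and an unknown item distribution of doubling dimension $d$, the worst-case answer is $N^{\min\{d/3,\;d/(d+1)\}+o(1)}$. A panel of this size can screen items so well that every other user receives only finitely many bad recommendations. With a polynomially smaller panel, some outsider must suffer linear regret. We also determine the trade-off between panel size and total regret. The optimal exponent is compatible with nearly optimal total regret exactly when $d\ge2$.

## 1 Introduction

Collaborative filtering learns about an item only by showing it to people. Since nobody wants the same book or film twice, new items are needed forever, and somebody has to try each of them first. Bresler, Shah and Voloch [1] made this precise: in their model, the average regret of every algorithm eventually grows linearly.

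Their theorem does not say who bears this regret. Their algorithm sends its experiments to uniformly random users. A system could instead rely on a test panel, whose members it might recruit or compensate, and promise everyone else that bad recommendations will eventually stop. We determine how large the panel must be.

### 1.1 Model

We use the model of [1]. There are $N\ge2$ users and infinitely many items. The *type* of an item is the vector in $\{-1,+1\}^N$ recording who likes it ($+1$) and who dislikes it ($-1$). Types are independent draws from an unknown measure $\mu$.

At each step $t$ an independent, uniformly random user $U_t$ arrives. The algorithm recommends an item $I_t$ that this user has not yet received, and observes whether it is liked. The choice may depend on $U_t$, on the past and on private randomness. *Time* $T$ means step $NT$, so each user arrives once per unit time on average.

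### 1.2 Performance measure

Let $\mathcal R_u(T)$ count the disliked, or *bad*, recommendations made to user $u$ by time $T$. The regret of [1] is $\mathcal R(T)=\frac1N\sum_u\mathcal R_u(T)$.

We say that user $u$ **pays** if $\limsup_T\mathcal R_u(T)/T>0$. The **cost** of a run is $\limsup_T N\mathcal R(T)/T$, the long-run number of bad recommendations per unit time in the whole system. The cost never exceeds $N$.

### 1.3 Main results

We assume that $\mu$ has doubling dimension at most $d$ and that every user likes a fraction at least $\nu$ of the items. The parameters $d\ge1$ and $0<\nu\le1/4$ are fixed and known, and implicit constants depend only on them. We consider two objectives. Precise statements are in Section 5.

#### 1.3.1 Sparing users

As few users as possible should pay.

**Our results:** In the worst case the number of paying users is $N^{d/3+o(1)}$ for $d\le2$ and $N^{d/(d+1)+o(1)}$ for $d\ge2$. Under our algorithm PANEL-CF, every other user almost surely receives finitely many bad recommendations (Theorem 5.1). The lower bound holds even for algorithms that know $\mu$ (Theorem 5.2).

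#### 1.3.2 Keeping the cost low

Sparing most users should not inflate the total regret.

**Our results:** If the cost may not exceed $N^\beta$, where $0<\beta\le1$, the worst-case number of paying users is $N^{\alpha(d,\beta)+o(1)}$, with
$$\alpha(d,\beta)=\min\Big\{\frac d{d+1},\ \max\Big\{\frac d3,\ \frac{d-\beta}2\Big\}\Big\}.$$
At one end of the trade-off, $O(N^{d/(d+1)}\log^3N)$ users pay and $\mathcal R(T)$ has asymptotic slope $O(\log^2N/N)$. For comparison, [1] achieves slope $O(N^{-1/(d+5)})$ using all users for exploration, and proves a lower bound of order $1/N$.

**Remark 1.1.** These are long-run guarantees. PANEL-CF has a start-up period polynomial in $N$, and we make no claim about cold-start time.

### 1.4 Related Work

The closest work is [1]. Bresler and Karzand [2, 3] later obtained nearly matching regret bounds for finitely many types with random preferences. Pasteris et al. [4] treat adversarial biclustered matrices. These papers bound regret summed or averaged over users. To our knowledge, the number of users with linear regret has not been studied.

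Committees of users who rate items on behalf of the others appear in Drineas, Kerenidis and Raghavan [5] and in Awerbuch et al. [6]. There the users cluster, the catalogue is finite, and the goal is to find good products for most users. In bandit models, Jung, Kannan and Lutz [7] show that a free rider can have bounded regret, and Kang and Kumar [8] obtain bounded regret in a diverse population. Both allow a good arm to be pulled forever. In our setting exploration never ends, and the panel must keep pace with the demand of every outsider.

We use several known ideas.

- Comparing items with a net through sampled users comes from [1], and descending through nets of decreasing radius from Krauthgamer and Lee [9].
- Deliberately ignoring most of the item space was introduced in [2].
- Our undecided users form the disagreement region of active learning [10]. We bound it by standard chaining. See [11] for doubling dimension in the disagreement metric.
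- The procedure HARD is a one-sided halving algorithm (compare [12, 13]) with the random stopping time of online-to-batch conversion.
- Lemma D.1 uses the classical fact that power-type transforms preserve $\ell_1$ metrics [14].

## 2 Structure in the Item Space

Let $X$ be the support of $\mu$. Write $|x-y|$ for the number of users who disagree on types $x$ and $y$. This is $N$ times the distance used in [1]. Put $\mathcal B(x,r)=\{y\in X:|x-y|\le r\}$.

### 2.1 Need for Structure

Even very tight clustering does not guarantee a small panel.

**Proposition 2.1.** *For even $N\ge4$, split the users into two halves. For each user $v$, take the type liked exactly by the other members of $v$'s half. Let $\mu$ be uniform on these $N$ types. Under any algorithm, almost surely more than $N/32$ users pay.*

The proof is in Appendix C. Here every item is within distance $1$ of one of two prototypes. The obstacle is the large number of ways to deviate from a prototype, and the doubling condition limits that number. We assume:

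- **(A1)** The doubling dimension is at most $d$. That is, $\mu(\mathcal B(x,2r))\le2^d\mu(\mathcal B(x,r))$ for all $x\in X$ and $r>0$.
- **(A2)** Each user likes an item drawn from $\mu$ with probability at least $\nu$.

Only point masses have dimension below $1$, as a closest pair of types shows. The paper [1] assumes a stronger, *two-sided* form of A2, with $\nu<1/4$: each user likes, and each item is liked by, a fraction in $[\nu,2\nu]$.

### 2.2 Nets and Undecided Users

Iterating A1 gives, for $x\in X$ and $0<r\le R$,
$$\mu(\mathcal B(x,R))\le(2R/r)^d\mu(\mathcal B(x,r)),\qquad\text{and hence}\qquad\mu(x)\ge(4N)^{-d}.\tag{1}$$

For each $r>0$ fix a *net* $\mathcal C_r$, a maximal subset of $X$ with pairwise distances greater than $r$. Every type in $X$ is within $r$ of $\mathcal C_r$, and $\mathcal C_{1/2}=X$. Moreover,
$$|\mathcal C_r\cap\mathcal B(x,R)|\le(2+8R/r)^d.\tag{2}$$
Indeed, the balls $\mathcal B(y,r/2)$ around these points are disjoint subsets of $\mathcal B(x,R+r/2)$. That ball lies in each $\mathcal B(y,2R+r/2)$, so (1) applies.

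A user is *undecided* on $Y\subseteq X$ if the user likes some type in $Y$ and dislikes another. Let $W(Y)$ be the set of these users. Lemma A.1 shows that only about $m^d$ users are undecided on a ball of radius $m$. Locating an item approximately therefore reveals most opinions about it with certainty.

## 3 Panel collaborative filtering algorithm

The algorithm learns an approximation of $\mu$ and then handles every new item by one fixed rule.

**Definition 3.1 (Plan).** A *plan* for $\mu$ consists of a number $\lambda>0$ and a randomized procedure applied to one new item. The procedure adaptively *queries* distinct users for their opinions, and then *offers* the item to a set of unqueried users. The *rate* of a count is $\lambda$ times its expectation when the type is drawn from $\mu$. An *$(s,B)$-plan* is a plan with a *panel* $S$ of at most $s$ users such that:

- **(P1)** for every type in $X$, users outside $S$ are never queried and like whatever they are offered;
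- **(P2)** each user is queried at rate at most $1/8$;
- **(P3)** each user receives offers at rate at least $16$;
- **(P4)** disliked queries and disliked offers have total rate at most $B$.

Section 4 takes a parameter $B$ and constructs an $(s^*,B^*)$-plan for every measure satisfying A1 and A2. The numbers $s^*$ and $B^*\ge1$ do not depend on the measure.

Users arrive at random, so a query cannot be answered at once. The algorithm therefore works in epochs and advances each item by one query per epoch. An item needs at most $N$ queries, so its offers are known after $N$ epochs. Below, $C$ is a large constant, and a *filler* is a new item that is never used again.

**PANEL-CF$(N,B)$**

1. **Parameters:** $n_0=\lceil C(4N)^d\ln N\rceil$ and $D_\tau=\lceil CN\ln N\rceil+\tau$.
2. **Start-up:** Take $n_0$ new items. For $2n_0N$ steps, give each arriving user one of these that the user has not rated, or a filler if none is left. Let $\mu_0$ be the empirical distribution of the $n_0$ types. Choose $\hat\mu$ satisfying A1, A2 and $\frac23\hat\mu\le\mu_0\le\frac43\hat\mu$ pointwise. Fix an $(s^*,B^*)$-plan for $\hat\mu$.
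3. **Epoch $\tau=1,2,\dots$, lasting $ND_\tau$ steps:**
   - Start the procedure independently on $\lceil\lambda D_\tau\rceil$ new items.
   - Post the next query of every unfinished item, and the offers of the items started in epoch $\tau-N$. Older offers expire.
   - Give each arriving user a posted query addressed to that user if one remains, and otherwise an unused posted offer. If there is neither and $\tau\le N$, give a filler.
4. **Restart** from line 2, with new items, if line 2 cannot be completed or if:
   - (a) an epoch ends with a posted query unanswered;
   - (b) in an epoch $\tau>N$, a user arrives and has neither a query nor an offer;
   - (c) an epoch $\tau>N$ contains more than $4B^*D_\tau$ bad recommendations;
   - (d) the feedback on some item matches no type in the support of $\hat\mu$.

## 4 Explore: making a plan

In this section $\mu$ is known. For $1\le B\le N$ put
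$$\Phi=\Phi(N,B)=\min\Big\{N^{d/(d+1)},\ \max\big\{N^{d/3},\ (N^d/B)^{1/2}\big\}\Big\}.$$

**Proposition 4.1.** *Every $\mu$ satisfying A1 and A2 has an $(s^*,B^*)$-plan with $s^*=O(\Phi\log^3N)$ and $B^*=O(B\log^2N)$.*

We describe the plan here and verify it in Appendix A. We may assume that $N$ is large. For bounded $N$, put everyone on the panel, take $\lambda=16$, and offer every item to everyone.

**Parameters.** If $\Phi=N^{d/(d+1)}$, set $b=1$. Otherwise $d<2$, and we set $b=\min\{B,N^{d/3}\}$, so that $\Phi^2=N^d/b$. In both cases $b\le\min\{B,\Phi,N^{2/3}\}$. Let $R=Nb^{-1/d}$, and let $m$ be the largest power of two not exceeding $\Phi^{1/d}$. Then $\frac12N^{1/(d+2)}\le m\le R$. The *scales* are the powers of two $r$ with $m\le r<2N$.

The plan concentrates on a few cells of radius $R$, and locates items in those cells to within $m/2$.

**Hard users.** Let $X_u$ be the set of $x\in X$ such that $u$ likes every type in $\mathcal B(x,m)$. Call $u$ *hard* if $\mu(X_u)<\nu/2$. Let $H$ be the set of hard users.

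**Cells.** Partition $X$ by assigning each type to a nearest point of $\mathcal C_R$. A cell $A$ with center $a$ satisfies $\mathcal B(a,R/2)\subseteq A\subseteq\mathcal B(a,R)$. Let $J=\lceil(32/\nu)\ln N\rceil$. Lemma A.2 provides cells $A_1,\dots,A_J$, not necessarily distinct, with centers $a_1,\dots,a_J$, such that
$$\sum_{j=1}^J\mu(X_u\mid A_j)\ge J\nu/4\qquad\text{for every }u\notin H.\tag{3}$$

**Labels.** Labels divide the work among panel members. Let $\Lambda=C_1\ln N$ for a large constant $C_1$, and put
$$w_r=\frac{68}\nu\Big(4+\frac{8r}R\Big)^d,\qquad t_r=\lceil16\,w_r\log_2(4N)\rceil.$$
At each scale $r$, each user independently gets at most one label from $\{1,\dots,t_r\}$, each label having probability $\Lambda/r$. We fix an outcome satisfying Lemma A.3. For $c\in X$ define
$$Y(c,r)=\mathcal C_{r/16}\cap\mathcal B(c,2r),\qquad Q(c,r,h)=\{u\in W(Y(c,r)):u\text{ has label }h\text{ at scale }r\}.$$

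**LOCATE$(j)$**

1. Set $c=a_j$.
2. For each scale $r$, from largest to smallest:
   - If $|c-a_j|>R+r$, discard the item and stop.
   - Choose $h$ uniformly from $\{1,\dots,t_r\}$. Query $Q(c,r,h)$, reusing earlier answers.
   - Replace $c$ by a type in $Y(c,r)$ with the fewest disagreements with the item on $Q(c,r,h)$.
3. Offer the item to every unqueried user who likes all of $\mathcal B(c,m/2)$.

Hard users may get too few of these offers. They join the panel and have their own supply. Call a user *promising* if, under $\mu$ conditioned on the answers so far, the user likes the item with probability at least $\nu/2$.

**HARD**

1. Put $\zeta=\nu/1024$ and $n=\lceil\zeta|H|\rceil$. Order $H$ uniformly at random as $v_1,v_2,\dots$, and choose $i$ uniformly from $\{0,\dots,n-1\}$.
2. Go through $v_1,\dots,v_i$, querying those who are promising when reached.
3. Offer the item to those among $v_{i+1},\dots,v_{|H|}$ who are now promising.

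Give LOCATE$(j)$ the weight $\lambda_j=68/(\nu J\mu(A_j))$. Give HARD the weight $\lambda_0=64/\nu$, or $0$ if $H$ is empty. The plan has $\lambda=\sum_{j=0}^J\lambda_j$ and picks one procedure with probability proportional to its weight. Its panel consists of $H$ and all users whom some LOCATE$(j)$ can query.

## 5 Main Results

### 5.1 Panel size and regret

**Theorem 5.1 (Upper bound).** *Let $\mu$ satisfy A1 and A2, and let $1\le B\le N$. Almost surely, PANEL-CF$(N,B)$ has cost $O(B\log^2N)$, and all but $O(\Phi(N,B)\log^3N)$ users receive finitely many bad recommendations. With probability at least $1-1/N$, all but that many users receive none after time $O((N^d+N^2)\log N)$.*

The next theorem shows that the panel cannot be much smaller, even if outsiders are promised only sublinear regret.

**Theorem 5.2 (Lower bound).** *Let $N\ge N_0(d)$, $1\le B\le N$ and $k=\lceil\sqrt{\log_2(2B)}\,\rceil$. There is a $\mu$ satisfying A1 and A2 such that under any algorithm, almost surely, either the cost exceeds $B$ or more than*
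$$\frac{\Phi(N,B)}{4^k(\log_2N)^{18d}}$$
*users pay. If $d<2$, there is also a $\mu$ satisfying A1 and A2 for which, under any algorithm, almost surely more than $N^{d/3}/(\log_2N)^{18d}$ users pay.*

*For every integer $2\le q\le2^d$, both statements also hold with the two-sided form of A2 and $\nu=1/(2q)$.*

Let $P(N,B)$ be the least $s$ such that, for every $\mu$ satisfying A1 and A2, some algorithm almost surely has cost at most $B$ and at most $s$ paying users.

**Corollary 5.3.** *For fixed $0<\beta\le1$, $P(N,N^\beta)=N^{\alpha(d,\beta)+o(1)}$. In particular, with no constraint on the cost,*
$$P(N,N)=N^{\min\{d/3,\ d/(d+1)\}+o(1)}.$$

### 5.2 Comparison of the two regimes

Here is an informal account of the exponents, ignoring logarithms. Locating items to radius $m$ leaves about $m^d$ hard users, who join the panel. The locating can be done in two ways.

A random sample of $N/m$ users can locate every item. The panel then has size $m^d+N/m$, which is $N^{d/(d+1)}$ at the best $m$. Nothing is discarded, so the cost is small.

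Alternatively, the panel keeps only one item in $b$. Since each member rates about one item per unit time, screening takes $b$ members and costs $b$. The part of the space that is kept contains $N^d/(bm^d)$ balls of radius $m$, and each needs a few specialists. The panel has size $m^d+b+N^d/(bm^d)$. The three terms have product $N^d$, so the best value is $N^{d/3}$. This beats the first method exactly when $d<2$.

## 6 Discussion

Under the doubling assumption, the linear regret identified in [1] can be confined to a polynomially small fraction of the users, and we have found the exponent for every polynomial cost budget.

Our bounds agree up to powers of $\log N$ when the budget is a large power of $\log N$, and also when $d<2$ and there is no budget. In general they differ by a further factor $\exp(O(\sqrt{\log B}))$, and we have not determined the answer at that precision. Other open directions are to shorten the start-up period, to implement PANEL-CF efficiently, and to allow noisy feedback.

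## References

[1] G. Bresler, D. Shah and L. F. Voloch. Regret guarantees for item-item collaborative filtering. arXiv:1507.05371, 2015. Conference version: Collaborative filtering with low regret, *SIGMETRICS*, 2016.

[2] G. Bresler and M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. *IEEE Trans. Inform. Theory*, 2021.

[3] M. Karzand and G. Bresler. Optimal sequential recommendations: exploiting user and item structure. arXiv:2504.19476, 2025.

[4] S. Pasteris, F. Vitale, M. Herbster, C. Gentile and A. Panisson. Adversarial online collaborative filtering. arXiv:2302.05765, 2023.

[5] P. Drineas, I. Kerenidis and P. Raghavan. Competitive recommendation systems. *STOC*, 2002.

[6] B. Awerbuch, B. Patt-Shamir, D. Peleg and M. Tuttle. Improved recommendation systems. *SODA*, 2005.

[7] C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. arXiv:1810.08743, 2018.

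[8] E. H. Kang and P. R. Kumar. Bounded (O(1)) regret recommendation learning via synthetic controls oracle. arXiv:2301.12571, 2023.

[9] R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.

[10] D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[11] N. Bshouty, Y. Li and P. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *J. Comput. System Sci.*, 2009.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[13] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.

[14] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[15] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

## A Correctness of the Plan

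This appendix proves Proposition 4.1. The concentration bounds we use are stated in Appendix E.

### A.1 Hard users and cells

**Lemma A.1.** *For every $x\in X$, $|W(\mathcal B(x,m))|=O(m^d\log N)$. Consequently $|H|=O(\Phi\log N)$.*

*Proof.* For each $r$ fix a map $\pi_r$ sending each type to a nearest point of $\mathcal C_r$. Given $y\in\mathcal B(x,m)$, put $y_{1/2}=y$ and $y_r=\pi_r(y_{r/2})$ for $r=1,2,4,\dots,m$. Then $|y_r-y_{r/2}|\le r$, and all these points lie in $\mathcal B(x,3m)$.

An undecided user distinguishes $x$ from some such $y$. The user therefore distinguishes one of the pairs $(y_{r/2},y_r)$ or the pair $(y_m,x)$.

The pair $(y_{r/2},y_r)$ is determined by its first entry. By (2) it takes at most $(50m/r)^d$ values as $y$ varies. These account for at most $r(50m/r)^d\le(50m)^d$ users. The pairs $(y_m,x)$ account for at most $26^d\cdot3m$ users. Summing over $r$ proves the first claim.

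If $u$ likes $x$ and $x\notin X_u$, then $u\in W(\mathcal B(x,m))$. For hard $u$ and $x\sim\mu$, this happens with probability at least $\nu/2$. Hence $|H|\nu/2\le\mathbb E|W(\mathcal B(x,m))|$, and $m^d\le\Phi$. ∎

**Lemma A.2.** *There are cells satisfying (3).*

*Proof.* Draw $J$ cells independently, with probabilities equal to their masses. For $u\notin H$, the variables $\mu(X_u\mid A_j)\in[0,1]$ have mean $\mu(X_u)\ge\nu/2$. So (3) fails for $u$ with probability at most $e^{-J\nu/16}\le N^{-2}$. Take a union bound over $u$. ∎

### A.2 Guarantees for LOCATE

We first check that the random labelling is well defined. For $r<2N$ we have $(r/R)^d=b(r/N)^d\le2^dbr/N$. Therefore
$$t_r\Lambda/r=O\big((1/m+b/N)\log^2N\big),$$
which is below $1$ for large $N$.

**Lemma A.3.** *There is a labelling such that, for all scales $r$, all $c\in X$ and all $h\le t_r$:*

1. *$|Q(c,r,h)|=O(\log N)$;*
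2. *at most $2Nt_r\Lambda/r$ users have a label at scale $r$;*
3. *if $x\in\mathcal B(c,r)$, and $y\in Y(c,r)$ has the fewest disagreements with $x$ on $Q(c,r,h)$, then $|x-y|\le r/2$.*

*Proof.* Write $Y=Y(c,r)$ and $Q=Q(c,r,h)$. By (2), $|Y|\le258^d$. Each user in $W(Y)$ distinguishes $c$ from a point of $Y$, so $|W(Y)|\le2\cdot258^dr$. The set $Q$ contains each of these users independently with probability $\Lambda/r$. Thus $|Q|\le4\cdot258^d\Lambda$ except with probability $e^{-\Omega(\Lambda)}$. The count in (2) has mean $Nt_r\Lambda/r\ge\Lambda/2$, so the second claim also fails with probability $e^{-\Omega(\Lambda)}$.

For the third claim, choose $y^*\in\mathcal C_{r/16}$ within $r/16$ of $x$. Then $y^*\in Y$. Its number of disagreements with $x$ on $Q$ has mean at most $\Lambda/16$, and is below $\Lambda/8$ except with probability $e^{-\Omega(\Lambda)}$.

Now let $y\in Y$ satisfy $|x-y|>r/2$. More than $7r/16$ users distinguish $y$ from $y^*$, and all of them lie in $W(Y)$. At least $3r/8$ of them distinguish $y$ from $x$. So $y$ has more than $3\Lambda/16$ disagreements with $x$ on $Q$, except with probability $e^{-\Omega(\Lambda)}$.

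By (1), $|X|\le(4N)^d$, so there are $N^{O(1)}$ choices of $(r,c,h,x,y)$. A union bound finishes the proof when $C_1$ is large. ∎

**Lemma A.4.** *Together, the procedures LOCATE$(j)$ have the following properties.*

1. *Every offer is liked.*
2. *Each user is queried at rate at most $1/16$, and the total query rate is $O(b\log^2N)$.*
3. *Each user outside $H$ receives offers at rate at least $16$.*
4. *Only $O(\Phi\log^3N)$ users can be queried.*

*Proof.* Let $x$ be the item's type. The largest scale is at least $N$. By induction and Lemma A.3, $|x-c|\le r$ at the start of scale $r$, and $|x-c|\le m/2$ in line 3. This proves the first property.

*Second property.* If LOCATE$(j)$ makes queries at scale $r$, then $x\in\mathcal B(a_j,R+2r)$. Since $A_j\supseteq\mathcal B(a_j,R/2)$, (1) bounds the mass of this ball by $(4+8r/R)^d\mu(A_j)$. Multiplying by $\lambda_j$ and summing over $j$ shows that items are examined at scale $r$ at rate at most $w_r$.

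A given user is queried only if $h$ equals that user's label. The user's query rate is therefore at most $\sum_rw_r/t_r\le1/16$, since there are at most $\log_2(4N)$ scales. The total query rate is $O(\log N)\sum_rw_r$, and each $w_r$ is $O(b)$.

*Third property.* If $x\in A_j$, then $|c-a_j|\le r+R$ at every scale, so LOCATE$(j)$ does not discard the item. At the end, $\mathcal B(c,m/2)\subseteq\mathcal B(x,m)$. So if also $x\in X_u$, user $u$ is either queried or offered the item. By (3), the offer rate of $u\notin H$ is at least
$$\sum_j\lambda_j\mu(X_u\cap A_j)-\frac1{16}=\frac{68}{\nu J}\sum_j\mu(X_u\mid A_j)-\frac1{16}\ge16.$$

*Fourth property.* Suppose first that $\Phi=N^{d/(d+1)}$. Then $R=N$ and $t_r=O(\log N)$. By Lemma A.3, only $O((N/m)\log^2N)=O(\Phi\log^2N)$ users have any label.

Otherwise we count centers. At every scale $r$ after the first, LOCATE$(j)$ makes queries only when $c\in\mathcal C_{r/8}\cap\mathcal B(a_j,R+r)$. By (2) there are $O((1+R/r)^d)$ such centers. The number of users who can be queried is thus at most
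$$J\sum_rO\big((1+R/r)^d\,t_r\log N\big)=O(\log^3N)\sum_r\max\{R/r,\,r/R\}^d.$$
The last sum is $O((R/m)^d+b)$. This is $O(\Phi)$, because $R^d=\Phi^2$, $m^d\ge2^{-d}\Phi$ and $b\le\Phi$. ∎

### A.3 Guarantees for HARD

**Lemma A.5.** *HARD queries each user at rate at most $1/16$ and makes offers to each member of $H$ at rate at least $16$. Its disliked queries and offers have total rate $O(\log N)$.*

*Proof.* A given hard user is among $v_1,\dots,v_i$ with probability at most $(n-1)/|H|\le\zeta$. Since $\lambda_0\zeta=1/16$, the first claim follows.

The final conditional probability that this user likes the item has mean at least $\nu$. Hence the user ends up promising with probability at least $\nu/2$. The offer rate is at least $\lambda_0(\nu/2-\zeta)\ge16$.

For the last claim, imagine continuing line 2 through $v_n$. Each disliked query multiplies the mass of the consistent types by at most $1-\nu/2$. By (1) this mass stays at least $(4N)^{-d}$. So the extended pass has at most $L=(2d/\nu)\ln(4N)$ disliked queries.

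Let $\mathcal E$ be the event that $v_{i+1}$ gets a disliked offer. This is also the event that the extended pass makes a disliked query to $v_{i+1}$. Since $i$ is uniform and independent of that pass, $\mathbb P(\mathcal E)\le L/n$. Given $i$, the type and $v_1,\dots,v_i$, the user $v_{i+1}$ is uniform on the rest of $H$. So the expected number of disliked offers is at most $|H|\,\mathbb P(\mathcal E)\le L/\zeta$. The total rate is at most $\lambda_0(L+L/\zeta)=O(\log N)$. ∎

*Proof of Proposition 4.1.* HARD involves only members of $H$, so (P1) follows from Lemma A.4 and the definition of the panel. Adding the rates in Lemmas A.4 and A.5 gives (P2)–(P4). Lemmas A.1 and A.4 bound the size of the panel. ∎

## B Scheduling Lemma

An *attempt* is a run of PANEL-CF from line 2 until the next restart, if there is one.

**Lemma B.1.** *For $C$ large enough, an attempt lasts forever with probability at least $1-1/N$.*

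*Proof.* By (1) and the Chernoff bound, with probability at least $1-1/(2N)$ every user rates all $n_0$ start-up items and $\frac23\mu\le\mu_0\le\frac43\mu$. Condition on such a start-up.

Then $\hat\mu$ exists, since $\mu$ is a candidate. Any candidate satisfies $\hat\mu/2\le\mu\le2\hat\mu$. In particular the supports agree, so (d) never occurs. Under $\mu$, the plan has query rates at most $1/4$, offer rates at least $8$, and dislike rate at most $2B^*$.

Sample in advance the type and the random choices of the procedure for every item to be started. This defines independent transcripts of queries and offers. Until a restart, an item started in epoch $\tau'$ posts its $i$th query in epoch $\tau'+i-1$ and its offers in epoch $\tau'+N$. By (P3), $\lambda\ge16$, so each epoch up to $\tau$ starts at most $1.1\lambda D_\tau$ items. Consider the following counts for epoch $\tau$ under this schedule.

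- A user's number of arrivals is binomial with mean $D_\tau$.
- The number of queries posted for a user $u$ is a sum of independent indicators. Its mean is at most $1.1\lambda D_\tau\sum_i\mathbb P(\text{the }i\text{th query goes to }u)\le0.3D_\tau$.
- For $\tau>N$, the number of offers posted for a user is binomial with mean at least $8D_{\tau-N}\ge4D_\tau$.
- The number of posted queries and offers that would be disliked is a sum of independent variables in $[0,N]$. Summing over positions in the transcript as above, its mean is at most $2.2B^*D_\tau$.

By the Chernoff bound, the following holds except with probability $O(N)e^{-\Omega(D_\tau/N)}$. Each user arrives between $D_\tau/2$ and $2D_\tau$ times, has at most $D_\tau/2$ queries, and, if $\tau>N$, has at least $2D_\tau$ offers. Also, at most $4B^*D_\tau$ posted queries and offers would be disliked.

These conditions exclude (a), (b) and (c) in epoch $\tau$. For large $C$, the failure probabilities sum over $\tau$ to at most $1/(2N)$. ∎

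## C Proof of Main Results

### C.1 Upper bound

*Proof of Theorem 5.1.* Each attempt uses new items and new arrivals. By Lemma B.1, almost surely some attempt lasts forever. Consider that attempt after its $N$th epoch, when fillers are no longer used.

Since (d) never occurs, the feedback on each item agrees with some type in the support of $\hat\mu$. By (P1), users outside the panel are never queried and never dislike an offer.

Since (c) never occurs and $D_\tau=o(D_1+\dots+D_{\tau-1})$, the cost is at most $4B^*$. Proposition 4.1 bounds $s^*$ and $B^*$.

Finally, the first attempt lasts forever with probability at least $1-1/N$. Its $N$th epoch ends at time $2n_0+D_1+\dots+D_N=O((N^d+N^2)\log N)$. ∎

### C.2 What a panel cannot see

The remaining proofs do not use the parameters of Section 4. Let $M(T)$ be the number of distinct items recommended by time $T$. All $o(T)$ terms refer to $T\to\infty$ with $\mu$ fixed, and hold almost surely by Fact E.2.

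**Lemma C.1.** *Suppose each user dislikes a random item with probability at least $1/2$. Fix a set $S$ of users. Almost surely, if nobody outside $S$ pays and the cost is at most $B$, then $M(T)\le\min\{|S|,2B\}\,T+o(T)$.*

*Proof.* The first recommendation of an item is bad with conditional probability at least $1/2$. This gives $M(T)\le2BT+o(T)$. It also shows that users outside $S$ receive only $o(T)$ first recommendations. Members of $S$ arrive $|S|T+o(T)$ times. ∎

Fix sets of users $S$ and $G$, with $|G|=g$. Call a set of types $V\subseteq X$ **blind** if:

1. no user in $S\setminus G$ is undecided on $V$;
2. each type in $V$ is disliked by exactly one member of $G$, called its *victim*;
3. under $\mu(\cdot\mid V)$, each member of $G$ is the victim with probability in $(0,2/g]$.

To clear an item from a blind set for an outsider in $G$, the panel must find the victim among its own members. A small panel cannot do this often enough.

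**Lemma C.2.** *Let $|S|\le g/16$. Suppose the types liked by at least one member of $G$ are partitioned into blind sets and a remainder of mass $\delta$. Almost surely, if nobody outside $S$ pays, then $\delta M(T)\ge3T/4-o(T)$.*

*Proof.* Add one more part, consisting of the types that all of $G$ dislikes. Whenever a new item is chosen, add to the history the part containing its type. The algorithm is free to ignore this information.

Let $V_t$ be the set of types in the part of $I_t$ that agree with the earlier feedback on $I_t$. Types are independent, and the algorithm's choices depend on them only through the history. Hence, given the history, $U_t$ and $I_t$, the type of $I_t$ has law $\mu(\cdot\mid V_t)$.

Call step $t$ *risky* if $U_t$ dislikes some type in $V_t$. A risky step is bad with conditional probability at least $\min_{x\in X}\mu(x)>0$. So if nobody outside $S$ pays, outsiders take only $o(T)$ risky steps by time $T$.

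Call an item *clean* until it has been recommended to an outsider in a risky step. Call step $t$ a *discovery* if $U_t\in S\cap G$ and $I_t$ is clean, lies in a blind set, and is disliked by $U_t$. Each item has at most one discovery, since it has one victim.

Consider a clean item in a blind set $V$ with no discovery so far. Feedback from $S\setminus G$ has excluded no type of $V$, by condition 1. Feedback from outsiders has excluded no further type, since their steps were not risky. All feedback from $S\cap G$ has been positive. So the remaining types are exactly those whose victim is not among the members of $S\cap G$ who have rated the item. By condition 3, this has two consequences.

- Recommending the item to a user in $G\setminus S$ is risky.
- Recommending it to a user in $S\cap G$ is a discovery with conditional probability at most $\frac{2/g}{1-2|S|/g}\le4/g$.

Members of $S$ arrive $|S|T+o(T)$ times, so there are at most $T/4+o(T)$ discoveries by time $T$.

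Fix $u\in G\setminus S$. By time $T$ this user receives $T+o(T)$ distinct items. All but $o(T)$ of them are clean and are given in steps that are not risky. Each such item has had a discovery or lies in the remainder. Among the $M(T)$ items used, $\delta M(T)+o(T)$ lie in the remainder. Therefore $T\le T/4+\delta M(T)+o(T)$. ∎

*Proof of Proposition 2.1.* Let $G$ be one half of the users. For any $S$, the $N/2$ types belonging to that half form a blind set, and $\delta=0$. By Lemma C.2, for each $S$ with $|S|\le N/32$, almost surely someone outside $S$ pays. There are finitely many such $S$. ∎

### C.3 A hard item space

We now build a doubling measure in which, for every small panel, nearly all relevant types lie in blind sets. Write $\ell=\log_2N$.

**Proposition C.3.** *Let $N\ge N_0(d)$. Let $2\le q\le2^d$, $s\ge1$ and $1\le k\le\ell$ be integers, and let $1\le b\le s$. Suppose that*
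$$\ell^{17}(2^ks)^{1/d}\big(sb^{1/k}+(sb)^{1/d}\big)\le N.\tag{4}$$
*Then there is a $\mu$ satisfying A1, and two-sided A2 with $\nu=1/(2q)$, with the following property. Under any algorithm, almost surely, if at most $s$ users pay then $M(T)\ge3bT-o(T)$.*

*Proof.* Put $g=16s$, $p=\lceil s(24b)^{1/k}\rceil$ and $\eta=1/(4\ell)$. Let $Z$ and $K$ be the least powers of two with $Z\ge2^kg\ell^3$ and $K\ge8bs\ell$. Both are at most $N^4=2^{1/\eta}$. Lemma D.1 gives linear maps
$$E:\mathbb F_2^{\log_2Z}\to\mathbb F_2^m,\qquad F:\mathbb F_2^{\log_2K}\to\mathbb F_2^{m'},$$
with $m=O(\ell^9(2^ks)^{1/d})$ and $m'=O(\ell^7(sb)^{1/d})$. We identify binary vectors with integers.

**The types.** Split the users into $q$ groups of size $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$. In each group reserve the following disjoint sets:

- a set $G$ of $g$ users;
- $m$ *blocks* of $p$ users each;
- $m'$ *teams* of $m+1$ users each.

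By (4), $g+mp+(m+1)m'=O(N/\ell)$. So for large $N$, at most $N/(4q)$ users per group are reserved.

Below we choose a map $f:\{0,\dots,Z-1\}\to G$. For each *region* $\rho\in\{0,\dots,K-1\}$ and each $i\le m$, we also choose a *witness* $v(\rho,i)$ in block $i$. The same choices are copied in every group.

There is one type $(c,\rho,z)$ for each group $c$, region $\rho$ and $0\le z<Z$. Everyone outside group $c$ dislikes it. Within group $c$, it is disliked exactly by:

- the user $f(z)$;
- the witnesses $v(\rho,i)$ with $(Ez)_i=1$;
- all members of the teams $i$ with $(F\rho)_i=1$.

These types are distinct, since $E$ and $F$ are injective. Let $\mu$ be uniform on them.

**Choice of $f$.** A *slice* is a nonempty set $\{z:(Ez)_i=e_i\text{ for }i\in I\}$ with $|I|<k$. By linearity, a slice has at least $Z2^{-k}\ge g\ell^3$ elements. There are at most $(2m+1)^k\le(2N+1)^\ell$ slices.

Choose $f$ uniformly at random. The proportion of a given slice mapped to a given user lies in $(0,2/g]$, except with probability $2e^{-\ell^3/3}$. By a union bound, we may fix an $f$ for which this holds for all slices and all members of $G$.

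**Choice of witnesses.** Say that $S$ *exposes* region $\rho$ if it contains at least $k$ of that region's witnesses in the first group. Choose all witnesses independently and uniformly in their blocks.

If $|S|=s$, a given region is exposed with probability at most
$$\Big(\sum_i|S\cap\text{block }i|/p\Big)^k\le(s/p)^k\le\frac1{24b}.$$
Regions are independent. So $S$ exposes $K/(4b)$ or more regions with probability at most $2^{-K/(4b)}\le N^{-2s}$. There are at most $N^s$ sets $S$. We may therefore fix witnesses such that every set of $s$ users exposes fewer than $K/(4b)$ regions.

**Verification of A2.** A linear functional equals $1$ on at most half of its domain. Also, the whole range of $z$ is a slice, so $f$ takes each value on at most a fraction $2/g$ of it. Hence each user likes at least half of the types of the user's own group, and no others. This is a fraction in $[1/(2q),1/q]$.

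Each type is liked by at least $\lfloor N/q\rfloor-N/(4q)\ge N/(2q)$ users, and by at most $\lceil N/q\rceil-1\le N/q$ users.

**Verification of A1.** Fix $x=(c_0,\rho_0,z_0)$. For $j=cKZ+\rho Z+z$ with $0\le c<q$, $0\le\rho<K$ and $0\le z<Z$, let
$$y_j=(c_0+c\bmod q,\ \rho_0\oplus\rho,\ z_0\oplus z).$$
Nonzero codewords have weight at least $2/\eta$, so adding $2$ to a weight multiplies it by at most $1+\eta$. This gives
$$\begin{aligned}
|Ez|\le|x-y_j|&\le|Ez|+2\le(1+\eta)|Ez|&&(c=\rho=0,\ z\ne0),\\
(m+1)|F\rho|\le|x-y_j|&\le(m+1)(|F\rho|+2)\le(1+\eta)(m+1)|F\rho|&&(c=0,\ \rho\ne0).
\end{aligned}$$

By Lemma D.2, it suffices to show that $|x-y_{j'}|\ge2|x-y_j|$ whenever $j\ge1$ and $j'\ge\lfloor2^dj\rfloor$. Let $(c',\rho',z')$ be the digits of $j'$. Since $j'<qKZ$ and $q\le2^d$, we must have $c=0$. There are four cases.

- If $c'\ne0$, the unreserved users give $|x-y_{j'}|\ge N/q$, while $|x-y_j|\le N/(4q)$.
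- If $c'=0$ and $\rho=\rho'=0$, apply Lemma D.1 to $E$.
- If $c'=0$ and $\rho=0<\rho'$, then $|x-y_{j'}|\ge2(m+1)/\eta$, while $|x-y_j|\le m+2$.
- If $c'=0$ and $\rho\ge1$, then $j'\ge\lfloor2^d\rho\rfloor Z$, so $\rho'\ge\lfloor2^d\rho\rfloor$. Apply Lemma D.1 to $F$.

**Conclusion.** Fix $S$ with $|S|=s$, and take the set $G$ of the first group. The types liked by some member of $G$ are those of the first group.

Partition each unexposed region of that group according to the opinions of its witnesses in $S$. Each part is a slice. The only users undecided on a region are its witnesses and members of $G$. By the choice of $f$, each part is therefore blind.

The exposed regions have total mass at most $1/(4b)$. Lemma C.2 now gives $M(T)\ge3bT-o(T)$ whenever nobody outside $S$ pays. There are finitely many sets $S$, so the proposition follows. ∎

### C.4 Lower bound

*Proof of Theorem 5.2.* Put $\Gamma=4^k\ell^{18d}$, $s=\lfloor\Phi/\Gamma\rfloor$ and $b=\min\{s,2B\}$. For large $N$ we have $s\ge1$ and $k\le\ell$. We check (4).

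Since $b^{1/k}\le2^k$ and $\Phi\le N^{d/(d+1)}$,
$$(2^ks)^{1/d}\,sb^{1/k}\le4^ks^{(d+1)/d}\le N/\ell^{18}.$$
Next, $s^2b\le2N^d/\Gamma^2$. If $\Phi\le N^{d/3}$, this follows from $b\le s$. Otherwise $\Phi^2\le N^d/B$, and it follows from $b\le2B$. Hence $(2^ks^2b)^{1/d}\le N/\ell^{18}$, and (4) holds.

Take $\mu$ from Proposition C.3. The choice $q=2$ gives A2 for every $\nu\le1/4$. For any $q$, each user dislikes a random item with probability at least $1/2$.

Suppose at most $s$ users pay and the cost is at most $B$. Then Lemma C.1 gives $M(T)\le bT+o(T)$, while Proposition C.3 gives $M(T)\ge3bT-o(T)$. So this event has probability zero.

For the second statement, take $b=s=\lfloor N^{d/3}/\ell^{18d}\rfloor$ and a fixed integer $k>d/(2-d)$. Then $s^{1+1/d+1/k}\le N^{1-\Omega(1)}$ and $s^{3/d}\le N/\ell^{54}$, so (4) holds for large $N$. Argue as before, using Lemma C.1 with $B=N$. ∎

*Proof of Corollary 5.3.* We have $\Phi(N,N^\beta)=N^{\alpha(d,\beta)}$. For the lower bound, apply Theorem 5.2 and note that $4^k=N^{o(1)}$. For the upper bound, apply Theorem 5.1 with $B=N^\beta/(C_2\log^2N)$ for a large constant $C_2$. This increases $\Phi$ by a factor $O(\log N)$. ∎

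## D Codes with Prescribed Doubling Dimension

Assumption A1 allows no extra constant factor, and $2^d$ need not be an integer. The following code provides the exact control needed in Proposition C.3. We identify $z\in\mathbb F_2^n$ with $\sum_{i=0}^{n-1}z_i2^i$, and write $|\cdot|$ for Hamming weight.

**Lemma D.1.** *Let $d\ge1$, $0<\eta\le1/8$ and $1\le n\le1/\eta$. There is a linear map $E:\mathbb F_2^n\to\mathbb F_2^m$, with $m=O(\eta^{-6}2^{n/d})$, such that $|Ez|\ge2/\eta$ for all $z\ge1$, and*
$$|Ez'|\ge2(1+\eta)|Ez|\qquad\text{whenever }z\ge1\text{ and }z'\ge\lfloor2^dz\rfloor.$$

*Proof.* Put $\sigma=1+\eta$, $\theta=\sigma^4\le2$, $A=4\eta^{-3}$ and $\gamma=\min\{1,\log_2(2\theta)/d\}$. Define
$$\psi(z)=\sum_iz_i(2\theta)^i,\qquad\varphi(t)=(t+A)^\gamma-A^\gamma,\qquad w(z)=\varphi(\psi(z)).$$
We show that $w$ grows fast enough, and then build a code whose weights are nearly proportional to $w$.

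*Properties of $\psi$.* The function $\psi$ is increasing, and $\psi(2z)=2\theta\psi(z)$. If $2^h\le z<2^{h+1}$, then
$$\theta^{h-1}\le\psi(z)/z\le\theta^h.\tag{5}$$
To see this, note that $\psi(z)/z$ is the average of $\theta^i$ with weights $z_i2^i/z$. The average of $i$ is at least $h-1$, because $\sum_{i<h-1}2^i(h-1-i)\le2^h$. Jensen's inequality gives the lower bound, and the upper bound is immediate.

*Growth.* Let $z\ge1$ and $z'\ge\lfloor2^dz\rfloor\ge2z$. We claim that
$$w(z')\ge2\sigma^3w(z).\tag{6}$$
If $\gamma=1$, then $w=\psi$ and $w(z')\ge2\theta w(z)$. So assume $\gamma<1$, which gives $2^{d\gamma}=2\theta$.

Suppose $z\ge1/\eta$. Then $z'\ge2^dz-1\ge2^dz/\sigma$. By (5) and $z'\ge2z$, we have $\psi(z')/\psi(z)\ge z'/z$. The function $\varphi(t)/t^\gamma=(1+A/t)^\gamma-(A/t)^\gamma$ is increasing. Hence $w(z')/w(z)\ge(2^d/\sigma)^\gamma\ge2\theta/\sigma=2\sigma^3$.

Suppose instead that $z<1/\eta$. Put $t=\psi(z)$ and $t'=2\theta t\le\psi(z')$. By (5), $t\le z^2$, so $t'\le\eta A$. Since $\varphi$ is concave and vanishes at $0$,
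$$\frac{w(z')}{w(z)}\ge\frac{t'\varphi'(t')}{t\,\varphi'(0)}=2\theta(1+t'/A)^{\gamma-1}\ge2\sigma^3.$$
This proves (6).

*Range.* For $z\ge1$ we have $w(z)\ge\varphi(1)\ge\gamma/(1+A)=\Omega(\eta^3)$. Also,
$$w(z)\le\psi(z)^\gamma\le(2\theta)^{n\gamma}\le2^{n/d}\theta^{2n}\le e^82^{n/d}.$$

*Representation.* There are numbers $\kappa_\xi\ge0$, indexed by nonzero $\xi\in\mathbb F_2^n$, such that
$$w(z)=\sum_\xi\kappa_\xi\,\mathbf 1\{\xi\cdot z=1\}.\tag{7}$$
For $\gamma=1$, use the coordinate functionals. For $\gamma<1$, use the identity
$$\varphi(t)=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-at})\,e^{-aA}a^{-1-\gamma}\,da,$$
where $\Gamma$ is the gamma function. If $\xi$ has independent bits with $\mathbb P(\xi_i=1)=\frac12(1-e^{-a(2\theta)^i})$, then $1-e^{-a\psi(z)}=2\,\mathbb P(\xi\cdot z=1)$. Integrating over $a$ gives (7).

Averaging (7) over $z$ shows that $\kappa=\sum_\xi\kappa_\xi$ is at most $2e^82^{n/d}$.

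*Sampling.* Draw the $m$ rows of $E$ independently, taking $\xi$ with probability $\kappa_\xi/\kappa$. Then $|Ez|$ is binomial with mean $mw(z)/\kappa$. For a suitable $m=O(\eta^{-6}2^{n/d})$, this mean is at least $30\eta^{-3}$ for all $z\ge1$.

By the Chernoff bound with $\varepsilon=\eta/2$, each $|Ez|$ is within a factor $\sigma$ of its mean, except with probability $2e^{-2.5/\eta}$. There are at most $2^{1/\eta}$ values of $z$, so some $E$ works for all of them. For this $E$, the bound on the means gives the minimum weight, and (6) gives the growth condition. ∎

**Lemma D.2.** *Let $\mu$ be uniform on $X$. Suppose that for each $x\in X$ there is an enumeration $y_0=x,y_1,y_2,\dots$ of $X$ with $|x-y_{j'}|\ge2|x-y_j|$ whenever $j\ge1$ and $j'\ge\lfloor2^dj\rfloor$. Then $\mu$ satisfies A1.*

*Proof.* If $\mathcal B(x,r)=X$, there is nothing to prove. Otherwise let $j\ge1$ be least with $|x-y_j|>r$. Then $\mathcal B(x,r)$ has at least $j$ points. Every $y_{j'}$ with $j'\ge\lfloor2^dj\rfloor$ lies outside $\mathcal B(x,2r)$, so that ball has at most $2^dj$ points. ∎

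## E Concentration Bounds

We use two standard facts; see [15].

**Fact E.1 (Chernoff bound).** *Let $Y$ be a sum of independent variables with values in $[0,1]$, and let $0<\varepsilon\le1$.*

- *If $\mathbb EY\le a$, then $\mathbb P(Y\ge(1+\varepsilon)a)\le e^{-\varepsilon^2a/3}$, and $\mathbb P(Y\ge t)\le2^{-t}$ for $t\ge6a$.*
- *If $\mathbb EY\ge a$, then $\mathbb P(Y\le(1-\varepsilon)a)\le e^{-\varepsilon^2a/2}$.*

**Fact E.2.** *If $(\mathcal F_t)$ is a filtration and $\mathcal E_t\in\mathcal F_{t+1}$ for each $t$, then almost surely*
$$\sum_{t\le n}\big(\mathbf 1_{\mathcal E_t}-\mathbb P(\mathcal E_t\mid\mathcal F_t)\big)=o(n).$$

The second fact follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.
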